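# Expert Collapse as Model Selection: Adaptive Near-Optimal Rates for SGD on Hard Grid Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers in sparse mixture-of-experts (MoE) models tend to abandon many of their experts, and this collapse is usually treated as a failure. We prove that, in a tractable model, it performs model selection. The model has product-distributed inputs on $[0,1]^d$, a hard top-1 router that cuts the cube along a trainable grid, and polynomial experts. The experts are refitted at each step, with error covariance $\lambda$ times their inverse Gram matrix.

The mean router gradient is then exactly the gradient of the approximation error plus a log-determinant penalty. For a Lipschitz target of unknown effective smoothness $\bar s$, unpenalized small-step SGD with router jitter leaves $O(\lambda^{-1/(2\bar s+1)})$ experts, with high probability and from any initialization. If training starts from a fine grid and $\lambda$ is warmed up, the expected excess risk is $O(\lambda^{2\bar s/(2\bar s+1)}\log(1/\lambda))$ after polynomially many steps, for fixed dimension and degree. In the worst case, even a grid router that knows the target can save only the logarithm.

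For uniform inputs on an interval, affine experts and a continuous target with $N$ affine pieces, exactly $N$ experts survive with probability tending to one as $\lambda\to0$. All rates are in terms of the per-step noise level, not the total number of samples.

## 1 Introduction

A sparse mixture-of-experts model holds many experts and sends each token to a few of them. Left alone, its router often concentrates on a small subset. Shazeer et al. (2017) described the feedback behind this: an expert that receives more tokens is trained better, and so attracts still more tokens. Practical systems suppress the effect with balancing losses or biases (Fedus et al., 2022; Wang et al., 2024). Little is known about where the feedback stops if it is allowed to run.

Anonymous (2026) recently analyzed hard routing on piecewise linear regression. They showed that the loss is cubic in the displacement of a boundary, and that a signed square-root update converges geometrically. Their analysis fits the experts exactly, supplies the correct number of experts, and starts near the correct partition. With exact experts, a surplus boundary inside a linear piece costs nothing, so that analysis cannot say what determines the number of experts in use. We ask two questions.

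*What objective does a router follow when its experts are only estimates?*

*How many experts does it keep, and how good is the model that remains?*

**A routing model with noisy experts.** We keep the alternation of least-squares fitting and boundary updates, and add estimation error of level $\lambda$ to the fits (§3.1). One can think of $\lambda$ as the inverse batch size. An expert with a small region predicts with high variance at its boundary, so the router takes tokens away from it. This force is exactly the gradient of $\lambda\log\det G$, where $G$ is the Gram matrix of the routed features (Theorem 1). The router therefore minimizes a penalized objective, although the algorithm contains no penalty.

**From collapse to model selection.** For a narrow region of width $h$, the penalty has curvature of order $-\lambda/h^2$. A boundary is stable only if the target supplies enough curvature to offset it. We show that this limits the number of stable experts to the order that balances bias and variance, and that SGD gets below this limit (Theorem 2). Collapse could still remove experts that are needed. Raising $\lambda$ gradually prevents this, because the bias added at each stage is controlled by the number of experts that survived the previous one (Theorem 3).

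**Contributions.** The first result covers any gate with experts that are linear in their parameters. The others concern hard grid routers under Assumptions 1–3.

- We identify the exact potential followed by a router whose experts have least-squares error covariance.
- We prove a global guarantee for unpenalized SGD. From a fine grid and with noise warmup, it attains the best worst-case risk of any grid router, up to one logarithm. It adapts to unknown smoothness up to the order of the experts, to anisotropy, to irrelevant coordinates and to isolated kinks. To our knowledge, this is the first proof that expert collapse yields adaptive near-optimal rates.
- For uniform inputs on an interval and affine experts, the same run recovers the exact number $N$ of pieces of a piecewise affine target, with risk $(2N+o(1))\lambda$ (Theorem 4). A perfectly balanced router of any preset size has risk $\Omega(\lambda^{3/4})$ on some two-piece target (Proposition 2).

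## 2 Related Work

**Theory of MoE training and collapse.** Chen et al. (2022) prove that a top-1 MoE learns cluster structure. Liao & Kyrillidis (2025) prove feature learning under soft routing, and remove surplus experts in an explicit pruning step. Candocia et al. (2026) give a global guarantee for gradient EM on over-parameterized Gaussian-gated mixtures. He et al. (2026) obtain oracle risk bounds for routing through a discretization scheme rather than gradient training. Collapse itself has been studied as a two-expert bifurcation (Kiselev, 2026) and as concentration of softmax gradient flow on a simplex face (Xu et al., 2026). Our subject is the size and risk of the model that collapse produces.

**Occam penalties and adaptive estimation.** The log-determinant is the classical Occam factor of Bayesian evidence (MacKay, 1992). Explicit variational and description-length objectives are known to remove mixture components (Attias, 1999; Figueiredo & Jain, 2002), as are suitable posteriors (Rousseau & Mengersen, 2011). Our exponents are the classical minimax ones, attained by penalized partitions, splines and wavelets (Donoho, 1997; Mammen & van de Geer, 1997; Donoho & Johnstone, 1998). Our warmup argument resembles the cost-complexity pruning path of Breiman et al. (1984).

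**Implicit regularization.** The idea that parameter noise induces a regularizing drift appears in Blanc et al. (2020) and Li et al. (2022), near interpolating solutions. The closest rate result is that of Qiao et al. (2024). They obtain a near-minimax rate for stable minima of univariate ReLU networks, assuming that training reaches a small loss. We prove the optimization guarantee as well, in any fixed dimension, but we use fresh data where they use a fixed sample. Our saddle-escape lemma follows the ideas of Pemantle (1990) and Ge et al. (2015).

## 3 Router Potential and Collapse Analysis

We define the model in §3.1, derive its potential in §3.2, and state the global guarantees in §3.3. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the quantities $d,q,\Lambda,V$ introduced below.

### 3.1 Problem Setup and Preliminaries

**Assumption 1** (Inputs and labels)**.** *The input law $\mu$ on $[0,1]^d$ is a product of $\Lambda$-Lipschitz densities $p_a$ with $1/\Lambda\le p_a\le\Lambda$. The target $f$ is $\Lambda$-Lipschitz and $|f|\le\Lambda$. At every $x$, the label $Y$ has mean $f(x)$, variance at least $1/\Lambda$, and fourth moment at most $\Lambda^4$.*

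**Grid routers.** A router $b$ is a list of boundaries that splits each axis $a$ into $K_a$ intervals. Each of the $K=\prod_aK_a$ cells has its own expert. This is a linear top-1 router of product-key type (Lample et al., 2019). Interval $j$ on axis $a$ has score $\sum_{i<j}(x_a-b_{a,i})$, and the logit of a cell is the sum of its scores.

**Experts.** Fix $q\ge1$, and let $z(x)\in\mathbb R^{q^d}$ list the monomials of degree less than $q$ in each variable. The expert on cell $B$ is $h_B=\theta_B^\top z$. Define

$$L(b,\theta)=\sum_B\int_B(f-h_B)^2\,d\mu,\qquad G_B=\int_Bzz^\top d\mu,\qquad r_B=\int_Bzf\,d\mu .$$

The exact fit is $\widehat\theta_B=G_B^{-1}r_B$, and the approximation error is $F(b)=L(b,\widehat\theta)$. The case $d=1$, $q=2$ is the model of Anonymous (2026).

**Assumption 2** (Noisy expert fitting)**.** *A fit at noise level $\lambda\le1/2$ returns fresh coefficients, independent across cells, with*

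$$\mathbb E\theta_B=\widehat\theta_B,\qquad \operatorname{Cov}\theta_B=\lambda G_B^{-1},\qquad \mathbb E\|G_B^{1/2}(\theta_B-\widehat\theta_B)\|^8\le(\Lambda/\mu(B))^8 .$$

Two settings satisfy this assumption exactly, for $\Lambda$ large enough.

- Least squares in the Gaussian white-noise model, the usual idealization of regression on a batch (Brown & Low, 1996).
- Labels in $\{\pm1\}$, a Poisson batch of mean size $1/\lambda$, and $\theta_B=G_B^{-1}\lambda\sum_{X_k\in B}Y_kz(X_k)$. The covariance formula follows from $Y_k^2=1$.

The excess risk of a router with such experts is

$$R_\lambda(b)=\mathbb E_\theta L(b,\theta)=F(b)+\lambda q^dK. \tag{1}$$

**Smoothness.** For an axis $a$, view $f$ as a function of $x_a$ with values in $H_a=L^2(\mu_{-a})$, where $\mu_{-a}$ is the law of the other coordinates. For an interval $I$, let $D_a(I)$ be the infimum of the Lipschitz constant of $f-P$ on $I$, over $H_a$-valued polynomials $P$ of degree less than $q$. Let $N_a(\epsilon)$ be the largest number of intervals with disjoint interiors that each satisfy

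$$|I|^3D_a(I)^2\ge\epsilon .$$

**Assumption 3** (Unknown smoothness)**.** *There are $V\ge1$ and $s_1,\dots,s_d\in[1,\infty]$ such that $N_a(\epsilon)\le V\epsilon^{-1/(2s_a+1)}$ for all $a$ and all $\epsilon>0$.*

Each of the following conditions along axis $a$ suffices (Appendix A.2).

- $f$ is Hölder of order $s_a\in[1,q]$.
- The $k$-th derivative of $f$ has bounded variation, where $1\le k<q$. Then $s_a=k+1$.
- $f$ has finitely many polynomial pieces of degree less than $q$ in $x_a$, or does not depend on $x_a$. Then $s_a=\infty$.

We write

$$\frac1{\bar s}=\sum_a\frac1{s_a},\qquad \tau=\frac1{2\bar s+1}\in\Big[0,\frac d{d+2}\Big].$$

For smoothness $s$ in $m$ relevant coordinates, $1-\tau=2s/(2s+m)$.

---

**Algorithm 1** Noisy expert fitting and boundary SGD

**Require:** initial router $b_0$ with $K_0$ cells; noise levels $\lambda_j=2^{j-J}\lambda$ for $0\le j\le J$; minimum width $w$; jitter $\rho$; learning rate $\eta$; stage length $T$.

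For each stage $j=0,\dots,J$, repeat the following $T$ times.

1. Set $\tilde b=b+\rho U$, where $U$ has independent uniform entries in $[-1,1]$.
2. Fit the experts of $\tilde b$ at noise level $\lambda_j$.
3. Independently for each boundary $i$, on axis $a$, draw $X\sim\mu$ conditioned on $X_a=\tilde b_i$, and draw its label $Y$. With $h_-$ and $h_+$ the experts on the lower and upper side of $X$, set
$$g_i=p_a(\tilde b_i)\big[(Y-h_-(X))^2-(Y-h_+(X))^2\big].$$
4. Update $b\leftarrow b-\eta g$. Skip the update if $\eta\|g\|>w/4$.
5. While some interval is shorter than $w$, delete one of its endpoints other than $0$ and $1$.

---

Throughout, $\lambda\le1/2$, and $w$ is at most $\lambda_0$ and at most the shortest initial interval. We take

$$\rho=w^4,\qquad M=w^{-\kappa},\qquad \eta=M^{-50},\qquad T=\lceil M^{95}\rceil, \tag{2}$$

where $\kappa$ is a sufficiently large constant depending only on $d,q,\Lambda$. We have not optimized the exponents. No parameter depends on $V$ or on the $s_a$.

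Step 5 only records a collapse that has already happened. A slab of width $w$ receives $O(1)$ tokens on average, even from a batch of size $1/\lambda_0$.

### 3.2 The Log-Determinant Potential

The first result does not need a grid. Any MoE whose experts are linear in their parameters predicts $\theta^\top\psi_W(x)$, where $W$ is the router and $\psi_W$ stacks the gated features. Put $G=\mathbb E\psi_W\psi_W^\top$, $r=\mathbb Ef\psi_W$, $L(W,\theta)=\mathbb E(f-\theta^\top\psi_W)^2$ and $F=\min_\theta L$.

**Theorem 1** (Implicit Occam penalty)**.** *Suppose $G$ and $r$ are differentiable at $W$, and $G$ is invertible. Let $\theta$ have mean $G^{-1}r$ and covariance $\varphi'(G)$, where $\varphi$ is continuously differentiable near the spectrum of $G$. Then the router gradient, taken with $\theta$ held fixed, satisfies*

$$\mathbb E_\theta\nabla_WL(W,\theta)=\nabla_W\big[F(W)+\operatorname{tr}\varphi(G(W))\big].$$

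*In particular, under Assumptions 1 and 2, stage $j$ of Algorithm 1 has $\mathbb E[g\mid\tilde b]=\nabla\Phi_{\lambda_j}(\tilde b)$, where*

$$\Phi_\lambda(b)=F(b)+\lambda\sum_B\log\det G_B. \tag{3}$$

The potential (3) differs from the risk (1), whose variance term does not depend on where the boundaries lie. The difference arises because the router compares experts as they are. It ignores that giving tokens to an expert would improve that expert.

For uniform inputs and affine experts on an interval, the penalty is $4\lambda\sum_B\log|B|$ up to a constant for each cell. It is concave in the loads, so it works against balance.

**Remark 1** (The expert optimizer sets the penalty)**.** Fix the router and iterate $\theta\leftarrow\theta-\beta G^{-\gamma}(G\theta-\widehat r)$. Here the $\widehat r$ are independent with mean $r$ and covariance $\lambda G$, and $0<\beta\|G^{1-\gamma}\|<2$. The stationary covariance solves

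$$\Sigma=(I-\beta G^{1-\gamma})\,\Sigma\,(I-\beta G^{1-\gamma})+\beta^2\lambda G^{1-2\gamma}.$$

Theorem 1 therefore applies with $\varphi'(x)=\beta\lambda x^{-\gamma}/(2-\beta x^{1-\gamma})$. For $\gamma=1$, this gives (3) at level $\beta\lambda/(2-\beta)$, so raising the noise level corresponds to warming up the expert learning rate. For $\gamma=0$, the function $\varphi$ is convex. The concavity that drives collapse here thus comes from refitting or preconditioning the experts.

### 3.3 Global Collapse and Adaptive Rates

**Theorem 2** (Collapse from every initialization)**.** *Under Assumptions 1–3, every local minimizer of $\Phi_\lambda$ has at most $C\lambda^{-\tau}$ experts. Moreover, run Algorithm 1 with parameters (2), any initial router and any $J\ge0$. For each $j$, with probability at least $1-1/M$, stage $j$ ends with*

$$K\le C\lambda_j^{-\tau}.$$

The constant does not depend on the initial number of experts, and no warmup is needed. Theorem 2 controls the variance term of (1). The next theorem shows that, with warmup, collapse adds little bias.

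**Theorem 3** (Adaptive rate)**.** *In the setting of Theorem 2, suppose $2^J\ge K_0$. Then the final router satisfies*

$$\mathbb E\,R_\lambda(b)\le F(b_0)+C\lambda^{1-\tau}\log(1/w). \tag{4}$$

*Define the* default run *by taking $\lceil\lambda^{-1/2}\rceil$ equal intervals on each axis, $J=\lceil\log_2K_0\rceil$ and $w=\lambda_0$. For fixed $d,q,\Lambda$, it makes $\operatorname{poly}(1/\lambda)$ steps and achieves*

$$\mathbb E\,R_\lambda(b)\le C\lambda^{2\bar s/(2\bar s+1)}\log(1/\lambda), \tag{5}$$

*where the exponent is $1$ if $\bar s=\infty$.*

One run therefore covers all the smoothness classes at once. With $d=1$ and $q=2$, and up to the logarithm, the rates are:

- $\lambda^{2/3}$ for Lipschitz targets;
- $\lambda^{4/5}$ when $f'$ has bounded variation;
- $\lambda$ for piecewise affine targets.

In higher dimension, irrelevant coordinates do not affect the exponent. The exponent cannot be improved, even with knowledge of the target.

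**Proposition 1** (Lower bound for all grid routers)**.** *Fix $\mu$ as in Assumption 1 and $s_a\in[1,q]\cup\{\infty\}$. For every $\lambda\le1/2$, there is a target with*

$$\inf_bR_\lambda(b)\ge c\lambda^{1-\tau},$$

*where the infimum is over grid routers of every size. The target is bounded, Lipschitz and satisfies Assumption 3, with constants independent of $\lambda$.*

Appendix A proves Theorem 1 and the underlying curvature bound. Appendix B proves Theorems 2 and 3, and Appendix C.2 proves Proposition 1.

## 4 Case Studies

In this section $d=1$, the experts are affine, and the inputs are uniform. The constants can then be computed.

### 4.1 Exact Recovery on Piecewise Linear Regression

Let $f$ be continuous with $N$ affine pieces of lengths $\ell_1,\dots,\ell_N$. Denote its kinks by $b_i^\star$ and its nonzero slope gaps by $\alpha_i$.

**Theorem 4** (Exactly $N$ experts survive)**.** *Fix such a target, and make the default run under Assumptions 1 and 2. Let $b$ be the router at a uniformly random step of the last stage. With probability tending to one as $\lambda\to0$, it has exactly $N$ experts, and the displacements $\delta_i=b_i-b_i^\star$ satisfy*

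$$\alpha_i^2\,\delta_i|\delta_i|=4\lambda\Big(\frac1{\ell_{i+1}}-\frac1{\ell_i}\Big)+O(\lambda^{3/2}),\qquad R_\lambda(b)=2N\lambda+O(\lambda^{3/2}). \tag{6}$$

*The implied constants depend on $f$. The final router also has exactly $N$ experts with probability tending to one.*

The true partition has risk $2N\lambda$, so the leading constant is that of an oracle. The first equation in (6) balances the cubic restoring force of Anonymous (2026) against the penalty. The expert with the longer piece intrudes on its neighbor by a distance of order $\sqrt\lambda$.

**Proposition 2** (The cost of exact balance)**.** *For every $\lambda\le1/2$ and every $K$, there is a hinge $f(x)=\max\{x-b^\star,0\}$ on which the router with $K$ equal loads has $R_\lambda\ge c\lambda^{3/4}$.*

By comparison, (5) is $O(\lambda\log(1/\lambda))$ uniformly over all such hinges. Both statements of this subsection are proved in Appendix C.

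### 4.2 The Collapse Threshold for a Quadratic Target

Let $f(x)=x^2/2$. A cell of width $h$ has approximation error $h^5/720$, so up to a constant

$$\Phi_\lambda=\sum_B\Big(\frac{|B|^5}{720}+4\lambda\log|B|\Big).$$

The summand has second derivative $h^3/36-4\lambda/h^2$. The balanced router with $K\ge2$ experts is therefore a strict local minimum when $K<(144\lambda)^{-1/5}$, and a strict local maximum when $K>(144\lambda)^{-1/5}$.

Its risk $K^{-4}/720+2\lambda K$ is minimized over real $K$ at $(360\lambda)^{-1/5}$. Balance thus becomes unstable when the number of experts exceeds the optimum by the factor $(5/2)^{1/5}\approx1.2$.

## 5 Discussion and Limitations

**The benchmark.** Our rates describe the risk at a fixed per-step noise level. Their exponents are the minimax exponents for one batch of size $1/\lambda$, but training consumes polynomially many batches. We do not claim optimality in the total sample size. The selected size is also specific to $\lambda$. Dead experts do not return, so balancing may still be useful when the noise will later be lowered.

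**The model.** Theorems 2–4 use hard grid routers, product inputs, and labels drawn on the boundaries. They do not cover trainable routing normals, soft top-$k$ gates or neural experts. Least squares with an empirical Gram matrix satisfies Assumption 2 only approximately and is not covered either. We report no experiments.

**The optimizer.** We prove that warmup suffices and do not know whether it, or the logarithm in (5), is necessary. A coordinatewise sign-preserving transform of the mean gradient, such as the signed square root, has the same equilibria and descends the same potential in continuous time. Our stochastic convergence proof is for SGD only.

## 6 Conclusion

Estimation error in least-squares experts gives the router an Occam penalty. For hard grid routers, this penalty removes surplus experts from any initialization. With a fine initial grid and noise warmup, the remaining model attains the best worst-case rate up to a logarithm, without knowledge of the target's smoothness.

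## A Proofs for the Router Potential and Its Geometry

### A.1 Proof of Theorem 1

We have $L=\mathbb Ef^2-2\theta^\top r+\theta^\top G\theta$. Let $\partial$ be the derivative in one router coordinate, and let $\widehat\theta=G^{-1}r$. Then

$$\mathbb E_\theta\,\partial L=-2\widehat\theta^\top\partial r+\widehat\theta^\top(\partial G)\widehat\theta+\operatorname{tr}\big(\varphi'(G)\,\partial G\big).$$

The first two terms are the derivative of $F=\mathbb Ef^2-r^\top G^{-1}r$. The last is the derivative of $\operatorname{tr}\varphi(G)$.

For a grid router, $G$ is block diagonal, and Assumption 2 corresponds to $\varphi=\lambda\log$. In step 3 of the algorithm, the label variance cancels between the two squares. Hence $\mathbb E[g_i\mid\tilde b,\theta]=\partial_iL(\tilde b,\theta)$, which gives the last claim. ∎

### A.2 Examples satisfying Assumption 3

For Hölder order $s\in[1,q]$, a Taylor polynomial gives $D_a(I)\le C|I|^{s-1}$. Every interval counted by $N_a(\epsilon)$ then has length at least $c\epsilon^{1/(2s+1)}$.

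Suppose the $k$-th derivative has variation $v(I)$ on the interior of $I$. A Taylor polynomial of degree $k$ gives $D_a(I)\le|I|^{k-1}v(I)$. Summing over the counted intervals and applying Hölder's inequality,

$$N_a(\epsilon)\,\epsilon^{\frac1{2k+3}}\le\sum_I|I|^{\frac{2k+1}{2k+3}}v(I)^{\frac2{2k+3}}\le v([0,1])^{\frac2{2k+3}} .$$

Finally, if there are $N$ polynomial pieces, each counted interval has a breakpoint in its interior. So $N_a(\epsilon)\le N-1$.

### A.3 Surplus experts create negative curvature

The functions $\partial_i\Phi_\lambda$ are locally Lipschitz. Bounds on $\partial_i^2\Phi_\lambda$ are understood to hold almost everywhere on each line in direction $i$.

**Lemma 1.** *There are constants $c_0(d,q,\Lambda)>0$ and $C_0(d,q,\Lambda,V)$ with the following property. Let $\lambda\le1/2$ and $w>0$. Suppose all intervals of $b$ have length at least $w$, and $K>C_0\lambda^{-\tau}$. Then some boundary $i$ satisfies $\partial_i^2\Phi_\lambda\le-c_0\lambda$ throughout the cube $\|b'-b\|_\infty\le w/4$.*

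*Proof.* **Step 1. Reduce to one axis.** Fix an axis $a$ and all boundaries on the other axes, and write $p=p_a$. Let $\Pi$ be the orthogonal projection in $H_a$ onto the piecewise polynomials of the grid on those other axes. Put $u(x_a)=\Pi f(\cdot,x_a)$, a Lipschitz function with values in a finite-dimensional space.

Let $P_I$ be the $p$-weighted least-squares projection on $I$ onto polynomials of degree less than $q$. Let $G_I$ be the Gram matrix on $I$ of $y(t)=(1,t,\dots,t^{q-1})^\top$. The fitted space is a tensor product, and $G_B$ is the Kronecker product of the matrices $G_I$ over the sides of $B$. Up to terms that do not involve the positions of the boundaries on axis $a$,

$$\Phi_\lambda=\sum_I\big[E(I)+\lambda m\log\det G_I\big],\qquad E(I)=\int_I\|u-P_Iu\|^2p,\qquad m=\frac{q^{d-1}K}{K_a}. \tag{7}$$

The sum runs over the intervals on axis $a$. Each boundary appears in two summands. By reflection, it suffices to study the right endpoint of $I=[x,x+h]$.

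**Step 2. Differentiate the penalty.** Define

$$\widehat G=\int_0^1y(t)y(t)^\top p(x+ht)\,dt,\qquad k_h(t)=y(1)^\top\widehat G^{-1}y(t)\,p(x+ht).$$

By Assumption 1, the eigenvalues of $\widehat G$ lie in $[c,C]$, and $\widehat G$ is $C$-Lipschitz in $h$. Hence $|k_h|\le C$, $k_h(1)\ge c$, and $k_h(t)$ is $C$-Lipschitz in $h$, uniformly in $t$.

We have $y(x+ht)=Ay(t)$ for a triangular matrix $A$ with determinant $h^{q(q-1)/2}$. So $G_I=hA\widehat GA^\top$, and

$$\det G_I=h^{q^2}\det\widehat G,\qquad \partial_h\log\det G_I=p(x+h)\,y(x+h)^\top G_I^{-1}y(x+h)=\frac{k_h(1)}h. \tag{8}$$

The second derivative is at most $-c/h^2+C/h$. There are therefore constants $c_1,h_*>0$ such that

$$\partial_h^2\log\det G_I\le-c_1/h^2\qquad\text{for }h\le h_*. \tag{9}$$

**Step 3. Differentiate the approximation error.** The fitted coefficients are optimal, so only the moving endpoint contributes to the derivative:

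$$\partial_hE(I)=p(x+h)\|e(h)\|^2,\qquad e(h)=u(x+h)-\int_0^1k_h(t)u(x+ht)\,dt .$$

Suppose $I$ stays inside a fixed interval $I^+$, and let $D>D_a(I^+)$. Subtracting a polynomial of degree less than $q$ from $u$ does not change $e$. Since $\Pi$ is a contraction, we may assume that $u$ is $D$-Lipschitz on $I^+$ and that $u(x)=0$.

The bounds on $k_h$ then give $\|e\|\le CDh$ and $\|e'\|\le CD$. Letting $D$ decrease to $D_a(I^+)$, we obtain

$$\partial_h^2E(I)\le C_1D_a(I^+)^2h\le C_1\,\frac{|I^+|^3D_a(I^+)^2}{h^2}. \tag{10}$$

**Step 4. Count the intervals that can support a boundary.** For each interval $I$ of $b$, let $I^+$ extend it by $w/2$ on both sides, within $[0,1]$. Call $I$ *redundant* if

$$|I^+|\le h_*\qquad\text{and}\qquad|I^+|^3D_a(I^+)^2<\frac{c_1}{2C_1}\cdot\frac{\lambda K}{K_a}.$$

Suppose both intervals adjacent to boundary $i$ are redundant. By (7), (9) and (10), each contributes at most $-c_1\lambda m/(2h^2)$ to $\partial_i^2\Phi_\lambda$, throughout the cube. The conclusion then holds with $c_0=c_1$.

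It remains to show that $K\le C_0\lambda^{-\tau}$ when no two adjacent intervals on any axis are redundant. In that case $K_a$ is at most one plus twice the number of non-redundant intervals on axis $a$. The extended intervals with even index have disjoint interiors, as do those with odd index. Hence

$$K_a\le1+\frac4{h_*}+4N_a\Big(\frac{c\lambda K}{K_a}\Big)\le C+C\Big(\frac{K_a}{\lambda K}\Big)^{1/(2s_a+1)} .$$

Solving for $K_a$ gives $K_a\le C\max\{1,(\lambda K)^{-1/(2s_a)}\}$.

If $\lambda K\ge1$, this yields $K\le C$. Otherwise, multiply over $a$ and use $\sum_a1/(2s_a)=\tau/(1-\tau)$ to get $K\le C(\lambda K)^{-\tau/(1-\tau)}$. In both cases $K\le C_0\lambda^{-\tau}$. ∎

## B Proofs for the Stochastic Dynamics

### B.1 The smoothed potential

By (8), there is a constant $C_2$ such that $|\log\det G_B|\le C_2\log(1/w)$ for every cell with sides at least $w/4$. For routers whose intervals have length at least $w/2$, define

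$$\Omega(b)=\sum_B\big[\log\det G_B+3C_2\log(1/w)\big],\qquad \Psi_\lambda(b)=\mathbb E_U\big[(F+\lambda\Omega)(b+\rho U)\big].$$

Here $\rho\le w/8$, so the jittered intervals have length at least $w/4$. The added constant does not affect derivatives in the boundaries. There are at most $K_0\le w^{-d}$ boundaries, and so at most $K_0$ deletions in the whole run.

**Lemma 2.** *For $\kappa$ large enough, the following hold for every stage potential $\Psi=\Psi_{\lambda_j}$.*

*(a) We have $|\Psi_0-F|\le CK_0w$. For $\lambda'\ge\lambda''\ge0$, we have $0\le\Psi_{\lambda'}-\Psi_{\lambda''}\le C(\lambda'-\lambda'')K\log(1/w)$. Each deletion raises $\Psi$ by at most $Cw$.*

*(b) Fix the numbers $K_a$. On the convex set where all intervals have length at least $w/2$, we have $0\le\Psi\le M$. On this set, $\|\nabla\Psi\|$, $\|\nabla^2\Psi\|$ and the Lipschitz constant of $\nabla^2\Psi$ are at most $M$.*

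*(c) The applied direction $\widehat g=g\mathbf 1\{\eta\|g\|\le w/4\}$ equals $\nabla\Psi(b)+\beta+\zeta$, where $\beta$ is determined by the past and $\|\beta\|\le M\eta$. Conditionally on the past, for every unit vector $v$,*

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^4\le M^4,\qquad\mathbb E\|\widehat g\|^2\le M^2,\qquad\mathbb E(v^\top\zeta)^2\ge1/M .$$

*Proof.* **Step 1. Prove (a).** An exactly fitted expert has root mean square at most $\Lambda$ on its cell. By equivalence of norms on polynomials, it is bounded by $C$ on any box that contains the cell and has sides at most six times as long. In particular $|\partial_iF|\le C$, which gives the first bound.

Every summand of $\Omega$ lies in $[2C_2\log(1/w),\,4C_2\log(1/w)]$. This gives the second bound. It also shows that merging two cells cannot increase $\Omega$.

For a deletion, use the same $U$ before and after. A slab of width at most $5w/4$ is merged with a neighbor of width at least $w/4$. Extending the neighbor's experts over the slab shows that $F$ rises by at most $Cw$.

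**Step 2. Prove (b).** By Appendix A.1, $\partial_i\Phi_{\lambda_j}$ is a sum over cells of fixed polynomials in $\lambda_j$, $G_B^{-1}$, $r_B$, $\partial_iG_B$ and $\partial_ir_B$. When all sides are at least $w/4$, each of these quantities is bounded and Lipschitz with constant $w^{-C}$. So $\nabla\Phi_{\lambda_j}$ and the almost-everywhere Hessian are bounded by $w^{-C}$.

The Hessian of $\Psi$ is the average of that Hessian over $b+\rho U$. Shifting $b$ by $x$ changes this law by at most $\|x\|_1/(2\rho)$ in total variation. Thus $\nabla^2\Psi$ is $w^{-C}$-Lipschitz. The bounds on $\Psi$ itself follow from (a) and $0\le F\le\Lambda^2$.

**Step 3. Prove (c).** Theorem 1 gives $\mathbb Eg=\nabla\Psi(b)$. We can write

$$g_i=p_a(\tilde b_i)\,(h_+-h_-)(2Y-h_--h_+),$$

with the experts evaluated at $X$. The moment assumptions therefore give $\mathbb E\|g\|^4\le w^{-C}$.

Given the jitter, the experts and the sampled inputs, the labels are independent. Also, $g_i$ is affine in its label, with slope $2p_a(h_+-h_-)$. Each expert has pointwise variance $\lambda_jz^\top G_B^{-1}z\ge\lambda_j/\mu(B)\ge w$, because the constant function belongs to the expert space. The two experts are independent, so $\mathbb E(h_+-h_-)^2\ge w$. The law of total variance now gives $\operatorname{Var}(v^\top g)\ge cw$.

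Finally,

$$(\mathbb E\|g-\widehat g\|^2)^{1/2}\le\frac{4\eta}w\,(\mathbb E\|g\|^4)^{1/2}\le\eta w^{-C}.$$

Truncation changes the mean and each standard deviation by at most this amount. Take $\beta=\mathbb E\widehat g-\mathbb Eg$ and $\zeta=\widehat g-\mathbb E\widehat g$, and choose $\kappa$ large. ∎

We also take $\kappa$ large enough that $M\ge\max\{K_0,w^{-2}\}$, that $1/M<c_0w$, and that all deletions together raise the potential by at most $M$. Since $w\le1/2$, we may assume that $M$ exceeds any absolute constant.

### B.2 SGD spends most of its time at stable routers

Consider one stage, with potential $\Psi$ and iterates relabeled $b_0,\dots,b_T$, and condition on its start. Call a router *stable* if $\|\nabla\Psi\|\le1/M$ and $\nabla^2\Psi\succeq-I/M$. A router with no boundaries is stable.

**Lemma 3.** *Let $S_t$ be the total change of $\Psi$ caused by deletions in the first $t$ steps. Then $\mathbb E\Psi(b_t)\le\Psi(b_0)+\mathbb ES_t+1/M$ for all $t\le T$, and*

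$$\frac1T\sum_{t<T}\mathbb P(b_t\text{ is not stable})\le\frac1M .$$

*Proof.* **Step 1. Bound the average gradient.** By Lemma 2(b) and (c),

$$\mathbb E[\Psi(b_t-\eta\widehat g_t)\mid b_t]\le\Psi(b_t)-\eta\|\nabla\Psi(b_t)\|^2+M^3\eta^2 .$$

Since $TM^3\eta^2\le1/M$, summing proves the first claim. Since $0\le\Psi\le M$ and $S_T\le M$, it also gives

$$\sum_{t<T}\mathbb E\|\nabla\Psi(b_t)\|^2\le3M/\eta. \tag{11}$$

By Markov's inequality, the expected fraction of steps with $\|\nabla\Psi\|>1/M$ is at most $3M^{-42}$.

**Step 2. Show that most windows are quiet.** Let $n=\lceil M^2/\eta\rceil$. For $t\le T-n$, call the window of $n$ steps starting at $t$ *quiet* if it contains no deletion and

$$\sum_{k<n}\|\nabla\Psi(b_{t+k})\|^2\le M^{18}.$$

Each step lies in at most $n$ windows, and there are at most $M$ deletions. By (11),

$$\frac1T\sum_{t\le T-n}\mathbb P(\text{window }t\text{ is not quiet})\le\frac nT\Big(M+\frac{3M}{\eta M^{18}}\Big)\le7M^{-10}. \tag{12}$$

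**Step 3. Bound the noise in an unstable direction from below.** Condition on the past at a time $t\le T-n$. Suppose $\nabla^2\Psi(b_t)$ has a unit eigenvector $v$ with eigenvalue $-\gamma<-1/M$. Note that $\gamma\le M$.

Let $\xi_k=v^\top\zeta_{t+k}$ if no deletion occurred in steps $t,\dots,t+k-1$. Otherwise let $\xi_k$ be an independent fair sign. The $\xi_k$ are martingale differences, with conditional variance at least $1/M$ and conditional fourth moment at most $M^4$. Put

$$a_k=\eta(1+\eta\gamma)^{-k-1},\qquad A^2=\sum_{k<n}a_k^2,\qquad Z=\sum_{k<n}a_k\big(v^\top\nabla\Psi(b_t)+\xi_k\big).$$

At least $1/(2\eta M)$ of the weights are at least $\eta/e$, so $A^2\ge\eta/(15M)$. Also $\mathbb EZ^2\ge(\mathbb EZ)^2+A^2/M$. The Burkholder and Minkowski inequalities give

$$\|Z\|_{L^4}\le|\mathbb EZ|+CAM\le CM^{3/2}\|Z\|_{L^2},$$

with absolute constants. The Paley–Zygmund inequality, applied to $Z^2$, then yields

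$$\mathbb P\Big(|Z|\ge\frac{\sqrt\eta}{6M}\Big)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge M^{-7}. \tag{13}$$

**Step 4. Show that this noise is incompatible with a quiet window.** Stop the martingale $\eta\sum_{i<k}\zeta_{t+i}$ at the first deletion. By Doob's inequality, its norm stays below $M^{10}\sqrt\eta$ for all $k\le n$, except with probability $2M^{-16}$.

Suppose this bound holds and the window is quiet. By Cauchy–Schwarz, $x_k=b_{t+k}-b_t$ satisfies

$$\|x_k\|\le\eta\sqrt n\,M^9+nM\eta^2+M^{10}\sqrt\eta\le4M^{10}\sqrt\eta\qquad(k\le n).$$

Expanding the gradient at $b_t$ gives

$$v^\top x_{k+1}=(1+\eta\gamma)\,v^\top x_k-\eta\big(v^\top\nabla\Psi(b_t)+\xi_k+\epsilon_k\big),$$

where $|\epsilon_k|\le M\|x_k\|^2+M\eta\le17M^{21}\eta$. Solving the recursion,

$$Z=-(1+\eta\gamma)^{-n}\,v^\top x_n-\sum_{k<n}a_k\epsilon_k .$$

We have $(1+\eta\gamma)^{-n}\le e^{-M/2}$ and $\sum_ka_k\le1/\gamma\le M$. Since $\sqrt\eta=M^{-25}$,

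$$|Z|\le\big(4M^{10}e^{-M/2}+17M^{-3}\big)\sqrt\eta<\frac{\sqrt\eta}{6M}.$$

Comparing with (13), the window fails to be quiet with conditional probability at least $M^{-7}-2M^{-16}\ge M^{-7}/2$.

**Step 5. Combine the bounds.** By Step 4 and (12), the expected fraction of steps with an eigenvalue below $-1/M$ is at most $14M^{-3}+n/T$. Adding the fraction from Step 1 gives less than $1/M$. ∎

### B.3 Proof of Theorem 2

Let $b$ be a local minimizer of $\Phi_\lambda$. The potential cannot be strictly concave along a coordinate near $b$. Lemma 1, with $w$ the shortest interval of $b$, therefore gives $K\le C_0\lambda^{-\tau}$.

Now consider stage $j$. If an iterate has $K>C_0\lambda_j^{-\tau}$, averaging Lemma 1 over the jitter gives $\partial_i^2\Psi_{\lambda_j}\le-c_0\lambda_j<-1/M$ for some $i$. That iterate is not stable.

The number of experts never increases. So if the stage ends with $K>C_0\lambda_j^{-\tau}$, none of its iterates is stable. By Lemma 3, this has probability at most $1/M$. ∎

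### B.4 Proof of Theorem 3

**Step 1. Bound the cost of raising the noise.** Let $K^{(j)}$ be the number of experts at the end of stage $j$. Theorem 2 and $K_0\le M$ give

$$\mathbb EK^{(j)}\le C_0\lambda_j^{-\tau}+1 .$$

By Lemma 2(a), doubling the noise level after stage $j$ raises the expected potential by at most $C\lambda_j^{1-\tau}\log(1/w)$.

**Step 2. Sum over the stages.** Lemmas 2(a) and 3 show that every iterate $b$ of the last stage, including the final one, satisfies

$$\mathbb E\Psi_\lambda(b)\le\Psi_{\lambda_0}(b_0)+C\log(1/w)\sum_{j<J}\lambda_j^{1-\tau}+\frac{J+1}M+CK_0w .$$

Here $b_0$ is again the initial router of the whole run. We bound the terms in turn.

- Since $2^J\ge K_0$, we have $K_0w\le K_0\lambda_0\le\lambda$. Lemma 2(a) then gives $\Psi_{\lambda_0}(b_0)\le F(b_0)+C\lambda\log(1/w)$.
- Since $1-\tau\ge2/(d+2)$, the geometric sum is at most $C\lambda^{1-\tau}$.
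- We have $(J+1)/M\le2^Jw\le\lambda$.

Lemma 2(a) also gives $F\le\Psi_\lambda+C\lambda$. Therefore

$$\mathbb EF(b)\le F(b_0)+C\lambda^{1-\tau}\log(1/w). \tag{14}$$

**Step 3. Add the variance.** Combining (14) with $\lambda q^d\,\mathbb EK^{(J)}\le C\lambda^{1-\tau}$ proves (4).

In the default run, constant experts already give $F(b_0)\le d\Lambda^2\lambda$. Also $1/w\le2K_0/\lambda$ is polynomial in $1/\lambda$. This proves (5) and the bound on the number of steps. ∎

## C Proofs for Exact Recovery and the Lower Bounds

### C.1 Proof of Theorem 4

In this subsection constants may depend on $f$, and $\lambda$ is sufficiently small.

**Step 1. Write the gradient explicitly.** For uniform inputs and $q=2$, the kernel of Lemma 1 is $k_h(t)=6t-2$. Suppose the cells on the two sides of boundary $i$ have widths $l_-,l_+$ and fitted residuals $e_-,e_+$ at that boundary. Then

$$\partial_i\Phi_\lambda=e_-^2-e_+^2+\frac{4\lambda}{l_-}-\frac{4\lambda}{l_+}. \tag{15}$$

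Residuals are additive over the kinks in a cell. Consider a cell of width $l$, and a kink with gap $\alpha$ at distance $y$ from its left endpoint. Up to an affine function, the kink equals $\alpha\max\{y-lt,0\}$ in the rescaled coordinate $t$. Its residual at the right endpoint is

$$-\alpha\int_0^{y/l}(6t-2)(y-lt)\,dt=\frac{\alpha y^2(l-y)}{l^2}. \tag{16}$$

The mirrored formula holds at the left endpoint.

By (15) and (16), $\partial_i\Phi_\lambda$ is $Cw^{-2}$-Lipschitz in the three boundaries on which it depends. Hence $|\partial_i\Phi_\lambda-\partial_i\Psi_\lambda|\le Cw^{-2}\rho\le C\lambda^2$.

Here $\tau=0$. By Lemma 3, (14) and Markov's inequality, with probability tending to one,

$$F(b)\le\lambda^{0.95},\qquad|\partial_i\Phi_\lambda(b)|\le C\lambda^2,\qquad\partial_i^2\Psi_\lambda(b)\ge-\lambda^2\quad\text{for all }i. \tag{17}$$

We work on this event.

**Step 2. Find a boundary near every kink.** Let $\Delta=\lambda^{0.3}$. On an interval of length $l$ centered at a single kink, the best affine fit has squared error $\alpha^2l^3/192$. If some kink had no boundary within distance $\Delta$, we would have $F\ge c\lambda^{0.9}$. This contradicts (17).

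**Step 3. Show that every boundary is near a kink.** Suppose $b_i$ is farther than $\lambda^{0.1}$ from every kink. Consider any router within sup-distance $2\rho$ of $b$, and a cell of width $l$ adjacent to boundary $i$.

By Step 2, this cell contains at most one kink, which lies within $2\Delta$ of its far endpoint. If it contains none, its residual vanishes. If it contains one, then $l\ge\lambda^{0.1}/2$, and (16) gives

$$|\partial_l(e^2)|\le C\Delta^4/l^3\le C\lambda^{1.1}/l^2 .$$

By (15), each adjacent cell therefore contributes at most $-3\lambda/l^2$ to $\partial_i^2\Phi_\lambda$. Averaging over the jitter gives $\partial_i^2\Psi_\lambda(b)\le-6\lambda$, which contradicts (17).

**Step 4. Show that each kink has only one boundary.** Suppose several boundaries lie within $\lambda^{0.1}$ of one kink. Either the first is at or below the kink, or the last is at or above it. By reflection, assume the former, and call that boundary $b_i$.

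By Step 3, its left cell has width at least $c$. Any kink inside that cell is within $\Delta$ of the far endpoint, so $e_-^2\le C\Delta^4\le\lambda$. Its right cell has width at most $2\lambda^{0.1}$. Then (15) gives

$$\partial_i\Phi_\lambda\le C\lambda-2\lambda^{0.9},$$

which contradicts (17). Hence $K=N$, and $|\delta_i|\le\Delta$ for all $i$.

**Step 5. Solve for the displacements.** Suppose $\delta_i\ge0$. By (16), $e_-=\alpha_i\delta_i+O(\|\delta\|_\infty^2)$ and $e_+=O(\|\delta\|_\infty^2)$. The other sign is symmetric. Thus (15) and (17) give

$$\alpha_i^2\delta_i|\delta_i|=4\lambda\Big(\frac1{\ell_{i+1}}-\frac1{\ell_i}\Big)+O\big(\|\delta\|_\infty^3+\lambda\|\delta\|_\infty+\lambda^2\big).$$

Applying this to the largest coordinate shows that $\|\delta\|_\infty=O(\sqrt\lambda)$. The first equation of (6) follows.

Using the true pieces as experts gives $F\le\sum_i\alpha_i^2|\delta_i|^3/3=O(\lambda^{3/2})$. With (1), this proves the second equation.

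**Step 6. Treat the final router.** The number of experts never increases, so the final router has $K\le N$ on the event (17). By (14), it also has $F\le\lambda^{0.95}$ with probability tending to one. Step 2 then gives $K\ge N$. ∎

### C.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\delta=\lambda^{(1-\tau)/2}$. For each axis with $s_a<\infty$, put $\nu_a=\lceil\delta^{-1/s_a}\rceil$. Define

$$f(x)=\frac\delta{2d}\sum_{a:\,s_a<\infty}\sin(2\pi\nu_ax_a).$$

Since $\delta\nu_a^{s_a}\le2^q$, the Lipschitz constant of $f$ and its Hölder norm of order $s_a$ along axis $a$ are bounded independently of $\lambda$. So Assumption 3 holds by Appendix A.2.

Suppose $K_a\le\nu_a/2$ for one of these axes. On each line parallel to that axis, at least $\nu_a/2$ full periods contain no boundary in their interior. On each such period, every polynomial of degree less than $q$ has squared error at least $c\delta^2/\nu_a$. Integrating over the lines gives $F\ge c\delta^2=c\lambda^{1-\tau}$.

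Otherwise $K\ge2^{-d}\delta^{-1/\bar s}=2^{-d}\lambda^{-\tau}$, and the variance term in (1) is at least $c\lambda^{1-\tau}$. ∎

*Proof of Proposition 2.* Under uniform inputs, equal loads force every cell to have width $1/K$. Place the kink at the midpoint of a cell. Then

$$R_\lambda=\frac1{192K^3}+2\lambda K .$$

The first term is at least $\lambda^{3/4}/192$ if $K\le\lambda^{-1/4}$. The second is at least $2\lambda^{3/4}$ otherwise. ∎
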